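\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{NewProof}{{\noindent\it Proof.}}{\hfill$\blacksquare$\par}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lS}{\underline{\mathcal{S}}}
\newcommand{\uS}{\overline{\mathcal{S}}}
\newcommand{\U}{\bm{U}}
\newcommand{\Renc}{R_{\textup{enc}}}

\begin{document}
\title{The Distortion-Cost Region of Semantic Encoding for Finite
Languages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semantic encoding asks how a transmitter should choose its messages when
the receiver's way of interpreting them cannot be changed. For finitely
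many meanings and messages, Shao, Cao, and G\"und\"uz showed that the
achievable pairs of average cost and distortion form a polygon whose
boundary is traced by a greedy algorithm. Their proof is developed through
fifteen auxiliary statements. This paper derives the same theorem from one
short lemma: a greedy step that starts on the lower envelope of the region
stays on it. The lemma is proved by mixing two encoding schemes, and the
slopes of different steps are never compared. The proof invokes no outside
result. It covers the entire boundary and allows arbitrary ties, messages
of equal cost, and meanings of probability zero.
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{What is semantic encoding?}
Weaver distinguished the delivery of symbols from the delivery of the
meaning behind them \cite{weaver}. Shao, Cao, and G\"und\"uz \cite{SCG}
gave a model of the second task in which the two parties must use a
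language that they cannot redesign. Three notions describe the
transmitter's side of this model.
\begin{itemize}
\item \textbf{Encoding}. The transmitter picks a message, possibly at
random, for the meaning it has in mind.
\item \textbf{Cost}. Each message has a price, such as its length.
\item \textbf{Distortion}. The receiver applies a fixed interpretation,
and a penalty measures how far the outcome is from the intended meaning.
\end{itemize}

\begin{problem}[Semantic encoding]
Which pairs of average cost and average distortion can the transmitter
attain, and which encoding schemes attain the extreme pairs?
\end{problem}

The main theorem of \cite{SCG}, Theorem~4.2 there, gives a constructive
answer for finite languages. Begin with the best of the cheapest messages
for every meaning. Then repeatedly move one meaning to a costlier message,
choosing the move with the least change in distortion per unit of added
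cost. This walk traces the lower envelope of the achievable region, and
its mirror image traces the upper envelope.

\subsection{Contributions and roadmap}
The contribution of this paper is a short proof of that theorem. Take a
greedy step from a point on the lower envelope, and draw the line through
its two ends. If some scheme lies below this line, then so does a scheme
that differs from the current one at a single meaning. There is no room
for such a scheme:
\begin{itemize}
\item If it costs more than the current scheme, the greedy rule would
have found a smaller slope.
\item Otherwise, mixing it with the end of the step gives less distortion
at the current cost, although the current point is on the lower envelope.
\end{itemize}
The induction hypothesis is thus just that the current point is on the
envelope. Nothing about earlier steps has to be remembered.

{\it Roadmap} -- Section~\ref{sec:prior} compares this argument with
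earlier ones. Section~\ref{sec:problem} fixes the model, and
Section~\ref{sec:enc} states the algorithm and the theorem.
Section~\ref{sec:example} illustrates the argument,
Section~\ref{sec:ext} treats countable languages, and
Section~\ref{sec:con} summarizes. The complete proof is
Appendix~\ref{sec:AppA}.

\section{Related Works}\label{sec:prior}
\subsection{Semantic encoding}
The model, the algorithm, and the theorem are due to \cite{SCG}, which
contains the only proof of this particular statement known to us. That
proof has three parts:
\begin{enumerate}
\item a decomposition of stochastic schemes into deterministic ones;
\item four statements on the subsets of messages that the algorithm
searches;
\item ten statements on slopes, which show that the greedy slopes are
monotone, follow each meaning back through its earlier moves, and
establish that the constructed polygon is convex.
\end{enumerate}
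The proof below does without the first and third parts. Of the second, it
needs only the identity of the starting point, which it verifies directly.

\subsection{Resource allocation and linear programming}
Semantic encoding is a separable allocation problem with one resource.
Three classical methods for such problems could be adapted to prove the
theorem.

\subsubsection{Sorting edges}
The linear multiple-choice knapsack problem can be solved by taking the
convex hull of each class of items and sorting the hull edges by slope
\cite{SZ,zemel}. Geometrically, this computes a Minkowski sum of polygons
\cite{deberg}. Related greedy procedures are used in bit allocation
\cite{WBB,riskin}. The algorithm of \cite{SCG} neither forms these hulls
nor sorts their edges, so one would also have to show that it reproduces
the sorted order.

\subsubsection{Sweeping a multiplier}
Everett \cite{everett} observed that a minimizer of a Lagrangian, here
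$D-\lambda L$, is optimal for the resources it uses, and that a separable
Lagrangian can be minimized term by term. Shoham and Gersho \cite{SG}
allocate bits by moving $\lambda$ through its critical values. A proof on
these lines carries a multiplier from one step to the next and checks
that every meaning stays optimal as the multiplier moves.

\subsubsection{Following a shadow}
The shadow-vertex rule of Gass and Saaty \cite{GS} follows the boundary of
a planar projection of a polytope by choosing edges of extreme slope.
Black et al.\ study a memoryless form of this rule \cite{BDLS}, including
on products of simplices \cite{BLS}, for generic objectives. The encoding
schemes form a product of simplices. To use this method, one identifies
the edges of that polytope, uses the fact that the edges at a vertex
generate all feasible directions, and accounts for ties and for the
messages that the algorithm discards.

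Our proof takes Everett's two observations from the second method and the
memoryless viewpoint from the third. Indeed, Lemma~\ref{lem:step} is the
shadow-vertex principle for the present problem, and we claim none of
these ideas as new. The simplification comes from joining them by a single
mixture. This removes the hulls and sorting of the first method, the
moving multiplier of the second, and the polyhedral theory of the third.

\section{Problem Formulation}\label{sec:problem}
This section recalls the model of \cite{SCG}. Outside
Section~\ref{sec:ext}, the sets of meanings and messages are finite.

\begin{defi}[Language and channel]
A semantic language $(\cW,\cS,\bm P,\bm Q)$ has meanings
$\cW=\{w_1,\dots,w_N\}$, messages $\cS=\{s_1,\dots,s_M\}$, an expression
$\bm P$, and an interpretation $\bm Q$. The intended meaning has
distribution $p(w)$. A channel $\bm C$ turns a message $s$ into $\hat s$
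with probability $c(\hat s|s)$, and $\bm Q$ turns $\hat s$ into a meaning
$\hat w$ with probability $q(\hat w|\hat s)$.
\end{defi}

The expression $\bm P$ is the default encoder of the language. It plays no
role here, since the transmitter is free to replace it.

\begin{defi}[Cost and distortion]
Message $s$ has cost $\ell(s)\ge0$, and the messages are numbered so that
\[
L_{\min}\triangleq\ell(s_1)\le\dots\le\ell(s_M)\triangleq L_{\max}.
\]
Given a distortion measure $d(w,\hat w)\ge0$, sending $s$ for the meaning
$w$ incurs the expected distortion
\[
\varphi(w,s)\triangleq
\sum_{\hat s,\hat w}c(\hat s|s)\,q(\hat w|\hat s)\,d(w,\hat w).
\]
\end{defi}

\begin{defi}[Encoding schemes and their region]
An encoding scheme $\U$ is a stochastic matrix with entries $u(s|w)$. Its
cost and distortion are
\begin{equation}\label{eq:LD}
\begin{split}
L_{\U}&=\sum_{w,s}p(w)u(s|w)\ell(s),\\
D_{\U}&=\sum_{w,s}p(w)u(s|w)\varphi(w,s).
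\end{split}
\end{equation}
The distortion-cost region $\Renc$ consists of the points
$z(\U)\triangleq(L_{\U},D_{\U})$. A point of $\Renc$ is on the lower
(upper) envelope if no point of $\Renc$ with the same cost has smaller
(larger) distortion.
\end{defi}

For $\theta\in[0,1]$, the mixture $\theta\U+(1-\theta)\U'$ of two schemes
is again a scheme. Since \eqref{eq:LD} is linear in $\U$, the region
$\Renc$ is convex.

We regard a map $x:\cW\to\cS$ as the deterministic scheme that sends
$x(w)$ for $w$. The map obtained from $x$ by changing its value at $w$ to
$s$ is written $x[w\to s]$.

\section{Semantic Encoding}\label{sec:enc}
\subsection{The greedy construction}
The algorithm of \cite{SCG} first discards some messages for each meaning
and then compares the remaining ones by slope.

\begin{defi}[The six subsets]\label{defi:sets}
For $w\in\cW$, let $\lS'_w$ and $\lS''_w$ be subsets of $\cS$, each minimal
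under inclusion, such that every $s\in\cS$ has a \emph{substitute}
$s'\in\lS'_w$ and a substitute $s''\in\lS''_w$ in the following sense:
\begin{align}
\ell(s')&\le\ell(s), & \varphi(w,s')&\le\varphi(w,s),\label{eq:sub1}\\
\ell(s'')&\ge\ell(s), & \varphi(w,s'')&\le\varphi(w,s).\label{eq:sub2}
\end{align}
Reversing the two inequalities on $\varphi$ defines $\uS'_w$ and
$\uS''_w$. Put $\lS_w=\lS'_w\cup\lS''_w$ and $\uS_w=\uS'_w\cup\uS''_w$.
\end{defi}

Minimal subsets exist because $\cS$ is finite and each message is a
substitute for itself.

\begin{defi}[Slope]
For $\ell(s)\ne\ell(s')$, let
\[
G(w,s,s')\triangleq\frac{\varphi(w,s')-\varphi(w,s)}{\ell(s')-\ell(s)}.
\]
\end{defi}

\begin{algorithm}[t]
\caption{The greedy construction \cite[Algorithm 2]{SCG}.}
\label{algo:region}
\begin{algorithmic}[1]
\Statex \textbf{Lower pass}
\State For each $w$, let $x(w)$ be the message of least index in $\lS_w$.
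\State Output $x$.
\While{$L_x<L_{\max}$}
\State Among the pairs $(w,s)$ with $s\in\lS_w$ and $\ell(s)>\ell(x(w))$,
choose a minimizer $(w^*,s^*)$ of $G(w,x(w),s)$.\label{line:greedy}
\State Replace $x$ by $x[w^*\to s^*]$ and output it.
\EndWhile
\State Name the outputs
$\underline x^{(0)},\dots,\underline x^{(\underline T)}$.
\Statex \textbf{Upper pass}
\State Repeat with $\uS_w$ in place of $\lS_w$, maximizing $G$, to obtain
$\overline x^{(0)},\dots,\overline x^{(\overline T)}$.
\end{algorithmic}
\end{algorithm}

\begin{rem}[Reading the pseudocode]
In \cite{SCG}, a step goes to a message of larger index. As $G$ is defined
only for unequal costs, this means a message of larger cost. The search
set is printed there without a bar, and we supply the bar that belongs to
each pass. Our proof is unchanged if line~\ref{line:greedy} searches any
larger set of messages. Finally, we take the six subsets from their
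definition in \cite{SCG}, because the routine printed there for computing
them does not reverse the comparisons for the upper subsets.
\end{rem}

\subsection{Characterizing the region}
\begin{thm}[Shao, Cao, and G\"und\"uz]\label{thm:region}
Let $\cW$ and $\cS$ be finite, and let $p$, $\bm C$, $\bm Q$, $\ell$, and
$d$ be arbitrary. For every choice of the minimal subsets and every way of
breaking ties, Algorithm~\ref{algo:region} halts with
$\underline T,\overline T\le N(M-1)$. The polygonal chains through the
points $z(\underline x^{(t)})$ and through the points
$z(\overline x^{(t)})$ are the graphs of functions $\underline D$ and
$\overline D$ on $[L_{\min},L_{\max}]$, and
\begin{equation}\label{eq:region}
\begin{split}
\Renc=\big\{(L,D):\ &L_{\min}\le L\le L_{\max},\\
&\underline D(L)\le D\le\overline D(L)\big\}.
\end{split}
\end{equation}
In particular, the boundary of $\Renc$ is the closed polygonal chain
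through the $\underline T+\overline T+2$ points
\[
z(\underline x^{(0)}),\dots,z(\underline x^{(\underline T)}),\
z(\overline x^{(\overline T)}),\dots,z(\overline x^{(0)}).
\]
\end{thm}

\begin{NewProof}
The proof is given in Appendix~\ref{sec:AppA}.
\end{NewProof}

Some of the listed points may coincide or be collinear. The theorem shows
that every boundary point is attained by mixing two deterministic schemes,
and that the least distortion at cost $L$ is the piecewise linear function
$\underline D(L)$. This function is convex because $\Renc$ is convex. Its
convexity is therefore a consequence of the theorem and is not needed in
the proof.

\section{The Greedy Step: An Example}\label{sec:example}
The grid world of \cite{SCG} has two meanings, with $p(A)=1/3$,
$p(B)=2/3$, and $\varphi(B,s)=1-\varphi(A,s)$. Table~\ref{tab:grid} lists
one message for each distinct pair of cost and distortion. We write a
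deterministic scheme as $(x(A),x(B))$.

\begin{table}[t]
\caption{Messages of the grid world.}
\label{tab:grid}
\centering
\setlength{\tabcolsep}{1.1mm}
\begin{tabular}{@{}cccccccccc@{}}
\toprule
$s$ & $\emptyset$ & $\mathcal U$ & $\mathcal R$ & $\mathcal{UU}$ &
$\mathcal{UR}$ & $\mathcal{RR}$ & $\mathcal{UUR}$ & $\mathcal{URR}$ &
$\mathcal{UURR}$\\
\midrule
$\ell(s)$ & 0 & 1 & 2 & 2 & 3 & 4 & 4 & 5 & 6\\
$\varphi(A,s)$ & 2/3 & 3/5 & 3/4 & 1/2 & 2/3 & 1 & 1/2 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

From $(\mathcal{UU},\emptyset)$, at the point $(2/3,7/18)$, the greedy step
has slope $-1/12$ and leads to $(\mathcal{UU},\mathcal{RR})$, at the point
$(10/3,1/6)$. The minimum of $\varphi(w,s)+\ell(s)/12$ over $s$ is $2/3$
for $A$ and $1/3$ for $B$. Hence every scheme satisfies $D+L/12\ge4/9$,
and equality holds along the step.

To see the mixture at work, start instead from
$x=(\mathcal U,\emptyset)$, at the point $(1/3,19/45)$. The greedy step
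has slope $-1/10$ and leads to $x'=(\mathcal{UU},\emptyset)$. Now the
cheaper scheme $y=(\emptyset,\emptyset)$, at the point $(0,4/9)$, lies
below the line of the step. The equal mixture of $y$ and $x'$ has cost
$1/3$ and distortion $5/12<19/45$. Thus the existence of $y$ reveals that
$x$ was not on the lower envelope.

\section{Extension}\label{sec:ext}
The definitions in \cite{SCG} also admit countably infinite languages,
although the algorithms there scan all meanings and all messages. When
$\ell$ and $d$ are bounded, Appendix~\ref{sec:AppA} uses finiteness only to
ensure that Algorithm~\ref{algo:region} is well defined and halts. The
description of $\Renc$ and its boundary therefore remains valid for a
countable language with bounded $\ell$ and $d$, provided that the required
subsets and extrema exist and both passes halt.

Some proviso is necessary. Let $p(w_n)=2^{-n}$ for $n\ge1$ and
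$d(w_n,w_k)=(1/n-1/k)^2$. Take an error-free channel and two messages, of
costs $0$ and $1$, that are interpreted as $w_1$ and $w_2$. Then
$G(w_n,s_1,s_2)=1/n-3/4\triangleq\lambda_n$. When $D-\lambda_nL$ is
minimized meaning by meaning, the two messages tie exactly at $w_n$. So
$\Renc$ has an edge of slope $\lambda_n$ for every $n$, and no finite chain
describes its boundary.

\section{Conclusion}\label{sec:con}
For finite languages, the greedy characterization of the distortion-cost
region rests on two features of the model: cost and distortion are
averages over meanings, and encoding schemes can be mixed. The first
reduces any failure of a greedy step to a change at one meaning. The
greedy choice excludes a change that raises the cost, and mixing excludes
every other change.

\appendices
\section{Proof of Theorem~\ref{thm:region}}\label{sec:AppA}
Throughout this appendix, $\varphi$ may be any real-valued function on
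$\cW\times\cS$. We begin with a single step of the lower pass.

\begin{lem}\label{lem:step}
Let $x$ be a deterministic scheme with $z(x)$ on the lower envelope, and
let $x'=x[w^*\to s^*]$, where $(w^*,s^*)$ is chosen as in
line~\ref{line:greedy} of Algorithm~\ref{algo:region}. Then the whole
segment from $z(x)$ to $z(x')$ is on the lower envelope.
\end{lem}

\begin{NewProof}
If $p(w^*)=0$, the segment is the point $z(x)$. Otherwise $L_{x'}>L_x$.
Let $\lambda=G(w^*,x(w^*),s^*)$, and put
\begin{align*}
f(w,s)&=\varphi(w,s)-\lambda\ell(s),\\
F(\U)&=D_{\U}-\lambda L_{\U}=\sum_{w,s}p(w)u(s|w)f(w,s).
\end{align*}
The choice of $\lambda$ gives $F(x')=F(x)$. The segment thus lies on the
line $D-\lambda L=F(x)$, and it lies in $\Renc$ by convexity. It suffices
to show that $F(\U)\ge F(x)$ for every scheme $\U$.

Suppose not. Since $F$ is an average of $f$, there are a meaning $w$ with
$p(w)>0$ and a message $s$ such that
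\begin{equation}\label{eq:better}
f(w,s)<f(w,x(w)).
\end{equation}
We may take $s\in\lS_w$, because $f(w,s)$ does not increase when $s$ is
replaced by its substitute in \eqref{eq:sub1} if $\lambda\le0$, or in
\eqref{eq:sub2} if $\lambda>0$.

If $\ell(s)>\ell(x(w))$, then \eqref{eq:better} says that
$G(w,x(w),s)<\lambda$. This contradicts the greedy choice.

If $\ell(s)\le\ell(x(w))$, then $y=x[w\to s]$ satisfies
\[
L_y\le L_x<L_{x'},\qquad F(y)<F(x)=F(x').
\]
Choose $\theta\in(0,1]$ with $\theta L_y+(1-\theta)L_{x'}=L_x$. The mixture
$\theta y+(1-\theta)x'$ has the same cost as $x$ and a smaller value of
$F$, hence a smaller distortion. This contradicts the assumption on
$z(x)$.
\end{NewProof}

\smallskip
The theorem follows once we check where the lower pass starts and ends.

\emph{Start.} Fix $w$ and let $a=\underline x^{(0)}(w)$. The substitute for
$s_1$ in $\lS'_w$ has cost $L_{\min}$, so $\ell(a)=L_{\min}$. No message
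$b$ of this cost has $\varphi(w,b)<\varphi(w,a)$. Otherwise, in whichever
of $\lS'_w$ and $\lS''_w$ contains $a$, the substitute for $b$ would differ
from $a$ and would serve wherever $a$ does, contrary to minimality. A
scheme of cost $L_{\min}$ sends a message of cost $L_{\min}$ with
probability one, so its distortion is at least that of
$\underline x^{(0)}$. Hence $z(\underline x^{(0)})$ is on the lower
envelope.

\emph{End.} While $L_x<L_{\max}$, some $w$ has $\ell(x(w))<L_{\max}$, and
the substitute for $s_M$ in $\lS''_w$ is a candidate in
line~\ref{line:greedy}. Each step raises the index of the message of one
meaning. The pass therefore reaches cost $L_{\max}$ within $N(M-1)$ steps.

\emph{The region.} By Lemma~\ref{lem:step} and induction, the lower chain
lies on the lower envelope. It meets every cost in $[L_{\min},L_{\max}]$,
and no scheme has a cost outside this interval, so it is the entire lower
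envelope. Replacing $\varphi$ by $-\varphi$ reflects $\Renc$ in the cost
axis and turns the upper pass into a lower pass. Hence the upper chain is
the upper envelope. No point of $\Renc$ lies below the first chain or
above the second, and convexity supplies every point between them. This
proves \eqref{eq:region}. Since $\underline D$ and $\overline D$ are
continuous, the boundary of this set consists of their graphs and the
vertical segments joining them at $L_{\min}$ and $L_{\max}$, which is the
stated closed chain.\hfill$\blacksquare$

\end{document}
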